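# How Much Flexibility Makes Opportunity Fairness Free in Matching Markets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Opportunity fairness gives each group of agents the same fraction of what it could obtain alone. In a matching market with $C$ groups it can divide social welfare by almost $C-1$, yet it costs nothing when every agent is compatible with every resource. We ask how many options per agent are needed for it to cost nothing, whatever the groups are. We study fractional allocations in large markets whose resources can all be filled, with a fixed integer number $K\ge2$ of agents per resource. For every $C\ge3$, we determine the minimum average number of options up to an additive $O(\sqrt{\log\min(K,C)})$. This number does not grow with the size of the market. It is $\log_2K+O(1)$ for three groups, and $K/e+\Theta(\sqrt{\log K})$ when $C>K$ and $K$ is large. The upper bound is attained by adding random options to any given market, with no knowledge of the market or of the groups. We also find the optimal price with $\gamma\log K$ options, for fixed $C$ and $\gamma$, as $K\to\infty$. Finally, if a bounded number of groups is fixed before the options are drawn, one additional option per agent makes the price converge to $1$ in probability.

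## 1 Introduction

The operator of a matching market often has some control over compatibility. An employment agency can train a worker for more positions, and a resettlement program can prepare more towns to host a family. Each additional option is expensive. Such investments may also precede the decision of which groups to protect, and group membership may be strongly correlated with the options an agent has.

Castera, Garrido-Lucero, Loiseau, Mauras, Molina and Perchet [5] introduced **opportunity fairness** for allocation under matroid constraints. They studied its Price of Fairness (PoF), the factor by which it reduces the number of agents served. With $C$ groups, they proved that the worst-case price is $C-1$, already for bipartite matching, whereas complete compatibility always gives price $1$. Their other positive results restrict the groups, either through conditions on the group ranks or by assigning agents to groups at random.

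We leave the groups arbitrary and ask what the market must provide:

> *How sparse can a matching market be if opportunity fairness is to have price exactly $1$ for every division of the agents into at most $C$ groups?*

It is not obvious that any sparse market qualifies. Two agents who share the same single option already rule out a large market (Corollary 3.2).

**Contributions.** Our quantitative results concern markets with $m$ resources, all of which can be filled, and $Km$ agents, where $K\ge2$ is an integer and $m\to\infty$.

1. *Characterization:* We express the worst price over all colorings of a loopless matroid as a maximum over single sets of agents (Proposition 3.1).
2. *Threshold:* For every $C\ge3$, the required number of options equals an explicit quantity $d_0(K,C)$, up to an additive $O(\sqrt{\log\min(K,C)})$ (Theorem 4.2).
3. *Second-order term:* When $C>K$ and $K$ is large, no design avoids an excess of this order. The threshold is $K/e+\Theta(\sqrt{\log K})$ (Theorem 4.3).
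4. *Below the threshold:* For fixed $C$ and $\gamma$, the best price achievable with $\gamma\log K$ options tends to $\max\{1,(\frac1{C-1}+e^{-1/\gamma})^{-1}\}$ as $K\to\infty$ (Theorem 4.4).
5. *Groups fixed in advance:* For any initial options and any fixed coloring with boundedly many groups, one random option per agent makes the price tend to $1$ in probability (Proposition 4.5).

The main message is that *the flexibility needed to make fairness free depends on the scarcity of the resources and on the number of groups, but not on the size of the market.* Appendix A discusses related work and the origin of our tools.

## 2 Model

### 2.1 Matroids and Opportunity Fairness

Let $M$ be a loopless matroid on a set $E$ of $n$ agents, with rank function $r$ and rank $m=r(E)$. A **coloring** $\chi$ partitions $E$ into nonempty groups $E_c$. A fractional allocation is a lottery over independent sets. It is **opportunity fair** if the expected number of agents served in $E_c$, divided by $r(E_c)$, does not depend on $c$.

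The price $\mathrm{PoF}(M,\chi)$ is $m$ divided by the largest expected size of such an allocation. Write $E_\Lambda=\bigcup_{c\in\Lambda}E_c$. By [5, Corollary 3.3],

$$\mathrm{PoF}(M,\chi)=\max_{\Lambda\ne\emptyset}\ \frac{m}{r(E_\Lambda)}\cdot\frac{\sum_{c\in\Lambda}r(E_c)}{\sum_c r(E_c)}.\tag{1}$$

**Definition 2.1.** Let $\mathrm{PoF}_C(M)$ be the maximum of $\mathrm{PoF}(M,\chi)$ over all colorings with at most $C$ groups. We call $M$ **$C$-free** if $\mathrm{PoF}_C(M)=1$.

Every matroid is $2$-free [5, Corollary 4.2]. We therefore take $C\in\{3,4,\dots\}\cup\{\infty\}$ and write $k=C-1$, with $1/\infty=0$. Logarithms are natural unless a base is shown.

### 2.2 Markets and Flexibility

A **market** has a set $J$ of $m$ resources and a nonempty list $L(i)\subseteq J$ of **options** for each agent $i$. Its independent sets are the sets of agents that can be matched to distinct options. We require that some matching fills all of $J$. This is a normalization, because keeping only the resources of one maximum matching does not change the matroid.

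The **load** is $K=n/m$, assumed throughout to be an integer at least $2$. The **flexibility** is the average length of a list. We put $\kappa=\min(K,k)\ge2$.

**Definition 2.2.** The **flexibility threshold** $d^*(K,C)$ is the infimum of the numbers $d$ such that, for infinitely many $m$, there is a $C$-free market with $m$ resources, load $K$ and flexibility at most $d$.

All our upper bounds come from one construction.

**Definition 2.3.** A **deal** gives one option to each agent so that every resource goes to exactly $K$ agents. The random market $\mathcal G(m,K,d)$ consists of a uniformly random deal and $d$ further options per agent, drawn uniformly and independently with replacement.

"With high probability" always refers to $m\to\infty$ with the other parameters fixed.

## 3 Bottlenecks and PoF Characterization

For $S\subseteq E$, let $\bar S=E\setminus S$. Let $r_k(S)$ be the largest size of a union of $k$ independent subsets of $S$, so that $r_\infty(S)=|S|$. The results of this section are proved in Appendix B.1.

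**Proposition 3.1.** *For every loopless matroid,*

$$\mathrm{PoF}_C(M)=\max_{\emptyset\neq S\subseteq E}\Phi(S),\qquad \Phi(S):=\frac{m}{r(S)}\cdot\frac{r_k(S)}{r_k(S)+r(\bar S)}.$$

*In particular, $M$ is $C$-free if and only if*

$$r_k(S)\,\bigl(m-r(S)\bigr)\le r(S)\,r(\bar S)\qquad\text{for all }S\subseteq E.\tag{2}$$

**Corollary 3.2.** *If $M$ is $C$-free for some $C\ge3$, the size $g$ of any circuit satisfies $g(g-1)\ge m$.*

A graph of rank $m$ with at least $2m$ edges has a cycle of length $O(\log m)$. Large graphic matroids with $n\ge2m$ are therefore never $C$-free. Matching markets behave differently, and their main obstruction is a set of resources on which too many agents depend. For $T\subseteq J$, let $N(T)$ be the number of agents with $L(i)\subseteq T$.

**Lemma 3.3.** *In any market, every $T\subseteq J$ with $N(T)\ge1$ satisfies*

$$\frac1{\mathrm{PoF}_C}\le\frac{|T|}{m}+\max\left\{\frac1k,\frac{|T|}{N(T)}\right\}.$$

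**Example.** In a market consisting only of a deal, a single resource gives $\mathrm{PoF}_C\ge(1/m+1/\kappa)^{-1}$, which tends to $\kappa$.

## 4 Bounding the Flexibility

### 4.1 Adversarial Groups

Applying Lemma 3.3 to a random set of resources gives a bound that holds for every design. See Appendix B.2 for the proof.

**Proposition 4.1.** *For markets of load $K$ and flexibility at most $d$,*

$$\liminf_{m\to\infty}\mathrm{PoF}_C\ \ge\ \sup_{0<\alpha<1}\left(\alpha+\max\left\{\frac1k,\frac1{K\alpha^{d-1}}\right\}\right)^{-1}.$$

For $d\ge1$, the right-hand side is at most $1$ exactly when $d\ge d_0$, where

$$d_0=d_0(K,C):=\min\bigl\{d\ge1:\ K\beta(1-\beta)^{d-1}\le1\ \text{ for all }\beta\in[1/k,1)\bigr\}.\tag{3}$$

The function $\beta(1-\beta)^{d-1}$ peaks at $\beta=1/d$, so there are two regimes.

- If $k=\infty$ or $K\le k^k/(k-1)^{k-1}$, then $d_0$ solves $d^d/(d-1)^{d-1}=K$. In this case $K/e\le d_0\le K/e+1$.
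- Otherwise, $d_0=1+\dfrac{\log(K/k)}{\log(k/(k-1))}$.

Our first main result shows that this necessary condition is almost sufficient.

**Theorem 4.2.** *Let $K\ge2$ be an integer, let $3\le C\le\infty$, and put $D=400+5\sqrt{\log(2e\kappa)}$. Then*

$$d_0(K,C)\le d^*(K,C)\le d_0(K,C)+D+2.$$

*Moreover, with high probability, every market on the same agents and resources that contains $\mathcal G(m,K,\lceil d_0+D\rceil)$ is $C$-free.*

*Proof sketch.* We check (2) through König's theorem. A union bound controls $N(T)$ and settles the case where $\bar S$ has almost full rank. In the remaining nontrivial case, $S$ and $\bar S$ each nearly avoid a sizable set of resources. This is impossible, because many agents have options in both sets. The full proof is in Appendix B.3. ∎

In particular, $d^*(K,3)=\log_2K+O(1)$. Taking $\beta=1/2$ in (3) gives $d_0\ge\log_2K$, so $d^*/d_0\to1$ as $K\to\infty$, uniformly in $C$.

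The excess $\sqrt{\log\kappa}$ comes from random fluctuations, and one might expect a structured design to remove it. With many groups, none does.

**Theorem 4.3.** *There are absolute constants $c,c',K_0>0$ such that, for all integers $K\ge K_0$ and all $K<C\le\infty$,*

$$\frac Ke+c\sqrt{\log K}\ \le\ d^*(K,C)\ \le\ \frac Ke+c'\sqrt{\log K}.$$

*Proof sketch.* We look for a set $U$ of about $em/K$ resources that unusually many lists avoid. Half of $U$ is chosen at random. The other half consists of resources whose applicants have unusually often been hit by the first half. All the selection events are increasing, so by Harris's inequality overlaps between lists can only help. The full proof is in Appendix B.4. ∎

### 4.2 Parametric Price of Fairness

Let $P(K,C,d)$ be the limit inferior, as $m\to\infty$, of the smallest $\mathrm{PoF}_C$ among markets of load $K$ and flexibility at most $d$. Proposition 4.1 is asymptotically tight on the logarithmic scale.

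**Theorem 4.4.** *For fixed $3\le C\le\infty$ and $\gamma>0$,*

$$\lim_{K\to\infty}P(K,C,\gamma\log K)=\max\left\{1,\ \left(\frac1{C-1}+e^{-1/\gamma}\right)^{-1}\right\}.$$

The proof is in Appendix B.5. With unrestricted groups and large $K$, about $\varepsilon^{-1}\log K$ options thus give a price close to $1+\varepsilon$ for small $\varepsilon$, while a price of exactly $1$ takes about $K/e$.

Castera et al. [5, Appendix E.5] ask whether a family of matroids can have a worst-case price strictly between $1$ and $C-1$. By Theorem 4.4, every value in that interval is the limiting price of a family of optimally designed markets.

### 4.3 Semi-Random Price of Fairness (Random Options)

So far the groups could be chosen after the market was built. When they are fixed first, a single option is asymptotically enough.

**Proposition 4.5.** *Fix $m$ resources, $Km$ agents with arbitrary, possibly empty, lists, and a coloring $\chi$ with at most $C<\infty$ groups. Add a uniformly random deal. For every $\varepsilon\in(0,1)$, the resulting market $M$ satisfies*

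$$\Pr\left[\mathrm{PoF}(M,\chi)>\frac1{1-\varepsilon}\right]\le\frac{2^{C+1}}{\varepsilon^2m^{1/3}}.$$

The proof is in Appendix B.6. In the semi-random model of [5], the groups are independent of the market, and a dominant group can still make fairness costly. Here the groups may have any sizes and any correlation with the initial lists.

### 4.4 Random Graphs Price of Fairness

For Erdős–Rényi markets with edge probability $q\gg\log n/n$, [5, Proposition 4.11] shows that the price of a random coloring tends to $1$. For integer loads, the price is in fact exactly $1$ for all colorings at once. See Appendix B.7.

**Corollary 4.6.** *Fix an integer $K\ge2$. Join $Km$ agents to $m$ resources independently with probability $q\ge4\log m/m$. With high probability the result is an $\infty$-free market.*

## 5 Conclusions and Limitations

We determined how many options per agent make opportunity fairness free for all groupings, including the order of the second term when $C>K$. For $C\le K$, we do not know whether the excess $\sqrt{\log\kappa}$ is always necessary. Our constants are not optimized, so the upper bound is mainly informative for large loads. We also assumed an integer load, unweighted welfare, and that any option can be added at the same cost. Finally, our designs are random, and we have no explicit construction that reaches the threshold.

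## A Further Related Works

**The Price of Fairness:** The closest work is [5], from which we take the model and formula (1). The bounds of [3, 4] concern the worst feasible set for given players, whereas we choose the feasible set and an adversary chooses the groups. Protecting groups that are not specified in advance is also the motivation of [13] in classification.

**Process flexibility:** The principle that a sparse bipartite graph can perform almost as well as a complete one goes back to [12]. Expander designs of degree $O(1/\varepsilon)$ for worst-case demand [8], and $O(\log(1/\varepsilon))$ for random demand [6, 7], lose at most an $\varepsilon$ fraction of the output. Those results have no group constraints, and their degree bounds diverge as $\varepsilon\to0$.

**Expansion and discrepancy:** Property (P1) below is Pinsker's argument for concentrators [14]. Averaging over a random set, as in Proposition 4.1, is standard for dispersers [15]; see [1] for recent disperser bounds. Improvements of square-root order over a random set are known for bisections of graphs [2] and hypergraphs [16]. The constants in [16] depend on the edge size, while Theorem 4.3 needs edges of size $\Theta(K)$ and sets of density $\Theta(1/K)$. Improving a random set by a local rule goes back at least to [17]. The comparison between positively dependent and independent sums in Appendix B.4 is known [9], and we include its short proof.

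## B Missing Proofs

We use two classical results.

**König's theorem.** For every set $S$ of agents there is $T\subseteq J$ with $r(S)=|T|+x$, where $x$ is the number of agents of $S$ having an option outside $T$. We call $(T,x)$ a *cover* of $S$. Note that $|S|\le N(T)+x$.

**Harris's inequality** [11]. Two bounded nondecreasing functions of finitely many independent real random variables have nonnegative covariance. Consequently, an intersection of decreasing events has probability at least the product of their probabilities.

### B.1 Proofs of Proposition 3.1, Corollary 3.2 and Lemma 3.3

*Proposition 3.1.* In (1), the term in which $\Lambda$ contains all groups equals $1=\Phi(E)$. For any other $\Lambda$, put $S=E_\Lambda$. Since $|\Lambda|\le k$, we have $\sum_{c\in\Lambda}r(E_c)\le r_k(S)$. Subadditivity gives $\sum_{c\notin\Lambda}r(E_c)\ge r(\bar S)$. The term is therefore at most $\Phi(S)$.

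Conversely, given $S$, choose at most $k$ disjoint nonempty independent subsets of $S$ of total size $r_k(S)$. Extend them to a partition of $S$, and add the group $\bar S$ if it is nonempty. The groups inside $S$ give a term of (1) that is at least $\Phi(S)$. Finally, $\Phi(S)\le1$ rearranges to (2). ∎

*Corollary 3.2.* A circuit $S$ of size $g$ has $r(S)=g-1$ and $r_k(S)=g$. Hence (2) gives $g(m-g+1)\le(g-1)m$, that is, $m\le g(g-1)$. ∎

*Lemma 3.3.* Since $r(\bar S)\le m$, every nonempty $S$ satisfies

$$\frac1{\mathrm{PoF}_C}\le\frac1{\Phi(S)}\le\frac{r(S)}m+\frac{r(S)}{r_k(S)}.$$

Suppose first that $N(T')\le k|T'|$ for every nonempty $T'\subseteq T$. Let $S$ be the set of agents counted by $N(T)$. Hall's theorem, applied with $k$ copies of each resource, gives $r_k(S)=N(T)$; this is immediate if $k=\infty$. As $r(S)\le|T|$, the claim follows.

Otherwise, take an inclusion-minimal nonempty $T'\subseteq T$ with $N(T')\ge k|T'|$. Let $S$ consist of $k|T'|$ agents whose lists lie in $T'$. By minimality, Hall's condition with $k$ copies holds for $S$. Thus $r_k(S)=k|T'|$ and $r(S)\le|T'|$, so the bound above is at most $|T|/m+1/k$. ∎

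### B.2 Proof of Proposition 4.1

Put each resource in $T$ independently with probability $\alpha$. By convexity,

$$\mathbb E N(T)=\sum_i\alpha^{|L(i)|}\ge Km\alpha^d.$$

We always have $N(T)\le Km$, and $|T|\le\alpha m+m^{2/3}$ with high probability. So some $T$ has $|T|\le\alpha m+o(m)$ and $N(T)\ge Km\alpha^d-o(m)$. Apply Lemma 3.3 to this set. ∎

### B.3 Proof of Theorem 4.2

The lower bound follows from Proposition 4.1. For the upper bound, we first note that

$$d_0\ge\kappa/e.\tag{4}$$

This is clear if $\kappa\le e$. Otherwise, (3) at $\beta=e/\kappa$ gives $1\ge e\cdot\exp(-(d_0-1)\beta/(1-\beta))$, so $d_0\ge1/\beta$.

Let $d=\lceil d_0+D\rceil$ and $\eta=3/d\le1/2$, and define $f(t)=(1-\eta)mt/(m-t)$. Consider the following properties.

- **(P0)** $r(S)\ge|S|/K$ for all $S\subseteq E$.
- **(P1)** $N(T)\le|T|$ whenever $|T|\le m/2$.
- **(P2)** $N(T)\le f(|T|)$ whenever $m/2<|T|\le m-(1-\eta)m/\kappa$.
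- **(P3)** If $U,U'\subseteq J$ satisfy $|U|\ge m/(2\kappa)$ and $|U'|\ge\eta m$, then at least $m$ lists meet both $U$ and $U'$.

All four are preserved when options are added, and (P0) holds for any deal. Lists in $\mathcal G(m,K,d)$ have length at most $d+1\le d_0+D+2$. It remains to show that the properties imply (2), and that the $d$ independent options provide (P1)–(P3) with high probability.

**1. The properties imply (2).** Fix $S$ and write

$$A=r_k(S),\qquad F=r(S),\qquad B=r(\bar S),\qquad G=m-F.$$

We must prove $AG\le FB$. Subadditivity gives $G\le B$, which settles the case where $S$ is independent. Also $A\le\min(kF,|S|)\le\kappa F$ by (P0). We are therefore done if $\kappa G\le B$, and we assume from now on that $S$ is dependent and

$$G>B/\kappa.\tag{5}$$

By (P0), $|\bar S|\ge Km-KF\ge\kappa G>B$, so $\bar S$ is dependent too.

Let $(T,x)$ and $(T',x')$ be covers of $S$ and $\bar S$. Since $|T|+x<|S|\le N(T)+x$, property (P1) forces $|T|>m/2$. Likewise $|T'|>m/2$, and hence $B>m/2$.

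Put $U=J\setminus T$ and $U'=J\setminus T'$. By (5), $|U|\ge G>m/(2\kappa)$. An agent whose list meets both $U$ and $U'$ is counted by $x$ if it lies in $S$, and by $x'$ otherwise. But $x+x'\le|U|+|U'|<m$. So (P3) forces $|U'|<\eta m$, and therefore $B>(1-\eta)m$.

Now (5) gives $|T|\le m-G<m-(1-\eta)m/\kappa$, so (P2) applies to $T$. On $[m/2,m)$ we have $f'\ge4(1-\eta)\ge1$. It follows that

$$A\le|S|\le f(|T|)+x\le f(F)=\frac{(1-\eta)mF}{G}\le\frac{BF}G.$$

**2. Property (P1).** For $|T|=t=\alpha m$, the count $N(T)$ is at most the number of agents whose $d$ independent options lie in $T$. This number has law $\mathrm{Bin}(n,\alpha^d)$.

If $0<\alpha\le1/2$, then (3) gives $K\alpha^{d_0-1}\le2$. The probability that some set of size $t$ violates (P1) is thus at most

$$\binom mt\binom n{t+1}\alpha^{d(t+1)}\le\Bigl(\frac e\alpha\Bigr)^t\bigl(eK\alpha^{d-1}\bigr)^{t+1}\le\alpha\,\bigl(e^2K\alpha^{d-2}\bigr)^{t+1}.\tag{6}$$

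Here $e^2K\alpha^{d-2}\le2e^2\alpha^{D-1}\le1/2$. Summing $(t/m)2^{-t-1}$ over $t\ge1$ gives $O(1/m)$.

**3. Property (P2).** Let $\beta=1-\alpha\in[(1-\eta)/\kappa,1/2)$, so that $\beta\ge1/(2\kappa)$. Put $h(\beta)=K\beta(1-\beta)^{d_0-1}$. If $\beta\ge1/\kappa$, then $h(\beta)\le1$ by (3). Otherwise,

$$h(\beta)\le h(1/\kappa)\Bigl(1+\frac\eta{\kappa-1}\Bigr)^{d}\le e^{3/(\kappa-1)}\le e^{12\beta}.$$

By (4), $\eta\le3e/\kappa\le17\beta$, so $1-\eta\ge e^{-34\beta}$. Set

$$y=f(|T|)=(1-\eta)m\alpha/\beta\ge\frac m{4\beta},\qquad z=(D-46)\beta.$$

The binomial mean satisfies

$$\mu=Km\alpha^d=\frac{m\alpha}\beta\,h(\beta)\,\alpha^{d-d_0}\le ye^{-z}.$$

The exponential Markov inequality, together with $z-1+e^{-z}\ge\frac13\min(z,z^2)$, yields

$$\Pr[N(T)\ge y]\le e^{\mu(e^z-1)-zy}\le\exp\Bigl(-\frac m{12}\min\{D-46,\ (D-46)^2\beta\}\Bigr)\le e^{-2mH},$$

where $H=\min\{1,\beta\log(2e\kappa)\}\ge1/(2\kappa)$. There are at most $\min\{2^m,(e/\beta)^{\beta m}\}\le e^{mH}$ sets of this size. Hence (P2) fails with probability at most $me^{-m/(2\kappa)}$.

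**4. Property (P3).** There are at most $4^m$ pairs $(U,U')$. Fix one, and let $X$ count the agents whose independent options meet both sets. Each agent fails to do so with probability $q\le e^{-d/(2\kappa)}+e^{-3}$.

If $K\ge40$, then (4) gives $q<0.89$, and

$$\Pr[X<m]\le e^m\,\mathbb Ee^{-X}\le\exp\bigl(m-0.11(1-1/e)Km\bigr)\le e^{-1.7m}.$$

If $K<40$, then $d\ge400$ gives $q\le e^{-5}+e^{-3}<0.06$. For $X<m$ to occur, at least $m$ of the first $2m$ agents must fail. This has probability at most $4^mq^m\le0.24^m$.

In both cases the probability is $o(4^{-m})$, which completes the proof. ∎

### B.4 Proof of Theorem 4.3

Since $k\ge K$, we have $d_0\le K/e+1$, and the upper bound follows from Theorem 4.2.

For the lower bound, fix a large $K$. Take $C$-free markets of flexibility at most $d$ with $m\to\infty$. We may assume $d\le0.4K$, as otherwise there is nothing to prove. Let $Z(U)=N(J\setminus U)$ count the lists that avoid $U$. We claim that

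$$|U|\,Z(U)\le m^2\qquad\text{for all }U\subseteq J.\tag{7}$$

This is trivial if $Z(U)=0$ or $|U|\le m/K$. Otherwise $|U|/m>1/k$, and Lemma 3.3 with $T=J\setminus U$ gives $|U|/m\le|T|/Z(U)\le m/Z(U)$.

Since $Z\le Km$, it follows that if a random set has $|U|/m\to\beta>0$ in probability, then

$$\mathbb EZ(U)\le m/\beta+o(m).\tag{8}$$

**1. Regularity of the market.** Let $J'$ be the set of resources that lie in at most $\sqrt m$ lists. Then $|J'|=m-o(m)$. We only use sets $U\subseteq J'$, so we work with $L_i=L(i)\cap J'$ and $d_i=|L_i|$.

Put $\ell=\lfloor K/20\rfloor$, and call agent $i$ *typical* if $\ell<d_i\le2K$. By Markov's inequality, at most $n/5$ agents have $d_i>2K$. Now include each resource of $J'$ in $U$ independently with probability $20/K$. For $K\ge40$, a list with $d_i\le\ell$ avoids $U$ with probability at least $1/4$. By (8), there are at most $n/5+o(m)$ such lists. Hence at least $n/2$ agents are typical when $m$ is large.

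Put $\Delta=\lfloor K^2/40\rfloor$, and call $v\in J'$ *rich* if it lies in the lists of at least $\Delta$ typical agents. A set $U$ of $\lceil10m/K\rceil$ non-rich resources of $J'$ would have $Z(U)\ge n/2-\Delta|U|\ge n/4-\Delta$. This contradicts (7) for large $m$. Hence at least $m/2$ resources are rich.

**2. The random set.** Let $\tau=e/(2K)$ and $\theta=1-e^{-\tau}$. For each $v\in J'$, draw $\xi_v\sim\mathrm{Bernoulli}(\theta)$ and $\zeta_v$ uniform on $(0,1)$, all independently. Let $U_0=\{v:\xi_v=1\}$.

For each rich $v$, fix a set $I_v$ of $\Delta$ typical agents who list $v$. For each $i\in I_v$, fix a set $W_{v,i}\subseteq L_i\setminus\{v\}$ of size $\ell$. Define

$$Y_{v,i}=\mathbf 1[W_{v,i}\cap U_0\ne\emptyset],\qquad X_v=\sum_{i\in I_v}Y_{v,i}.$$

Each $Y_{v,i}$ has mean $p=1-e^{-\tau\ell}$, which tends to $1-e^{-e/40}\in(0,1)$ as $K\to\infty$. For non-rich $v$, put $X_v=0$.

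Choose $z_v$ so that the event $A_v=\{X_v+\zeta_v>z_v\}$ has probability exactly $\theta$. This event is increasing and does not involve $\xi_v$. Let

$$U=U_0\cup\{v\in J':A_v\text{ occurs}\}.$$

Every $v\in J'$ lies in $U$ with probability $\beta=1-(1-\theta)^2=1-e^{-e/K}$.

The event $v\in U$ depends on $\zeta_v$ and on at most $1+\Delta\ell$ of the variables $\xi_w$. Each $\xi_w$ affects at most $1+2K\sqrt m$ such events. Thus $\operatorname{Var}|U|=O(m^{3/2})$ for fixed $K$, and (8) applies to $U$.

**3. The gain at one resource.** We show that, for an absolute constant $c_1>0$, every rich $v$ satisfies

$$\sum_{i\in I_v}\operatorname{Cov}(\mathbf 1_{A_v},Y_{v,i})\ge c_1\sqrt{\log K}.\tag{9}$$

Let $X'\sim\mathrm{Bin}(\Delta,p)$. For every convex $\varphi$, we have $\mathbb E\varphi(X_v)\ge\mathbb E\varphi(X')$. To see this, replace the summands of $X_v$ one at a time by fresh independent copies. If $Y$ is the summand being replaced and $R$ is the sum of the others, the expectation decreases by $\operatorname{Cov}(Y,\varphi(R+1)-\varphi(R))$. This is nonnegative by Harris's inequality.

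Put $y=p\Delta+\sqrt{p(1-p)\Delta\log K}$. The Berry–Esseen theorem approximates the distribution function of $X'$ by a normal one with error $O(\Delta^{-1/2})=O(1/K)$. The standard normal tail at $\sqrt{\log K}$ has order $(K\log K)^{-1/2}$, and $\theta=O(1/K)$. Hence $\Pr[X'\ge y]\ge\theta$ for large $K$.

Let $j=\lfloor z_v\rfloor$. We have $X_v\ge j$ on $A_v$ and $X_v\le j$ outside $A_v$. Therefore

$$\mathbb E[X_v\mathbf 1_{A_v}]=\theta j+\mathbb E(X_v-j)^+\ge\theta j+\mathbb E(X'-j)^+\ge\theta j+\theta(y-j)^+\ge\theta y.$$

The left-hand side of (9) is thus at least $\theta\sqrt{p(1-p)\Delta\log K}$. As $K\to\infty$, the factor $\theta\sqrt{p(1-p)\Delta}$ tends to a positive constant, which proves (9).

**4. Summing the gains.** Let $Q_i$ be the event $L_i\cap U_0=\emptyset$. For $v\in L_i$, put $g_{v,i}=\theta-\Pr[A_v\mid Q_i]$. Since $A_v$ is increasing, $g_{v,i}\ge0$. If $v$ is rich and $i\in I_v$, then $W_{v,i}\subseteq L_i$ gives

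$$g_{v,i}\ge\theta-\Pr[A_v\mid Y_{v,i}=0]=\frac{\operatorname{Cov}(\mathbf 1_{A_v},Y_{v,i})}{1-p}\ge\operatorname{Cov}(\mathbf 1_{A_v},Y_{v,i}).\tag{10}$$

Conditioning on $Q_i$ fixes some variables and leaves the others independent. Harris's inequality therefore gives

$$\Pr[L_i\cap U=\emptyset]\ge(1-\theta)^{d_i}\prod_{v\in L_i}(1-\theta+g_{v,i})\ge e^{-2\tau d_i}\Bigl(1+\sum_{v\in L_i}g_{v,i}\Bigr).$$

We now sum over $i$. Convexity gives $\sum_ie^{-2\tau d_i}\ge ne^{-2\tau d}$, and typical agents have $e^{-2\tau d_i}\ge e^{-2e}$. Applying (9) and (10) to the at least $m/2$ rich resources, we obtain

$$\mathbb EZ(U)\ge m\bigl(Ke^{-ed/K}+c_2\sqrt{\log K}\bigr),\qquad c_2=\tfrac12c_1e^{-2e}.$$

By (8), the expression in parentheses is at most $1/\beta\le K/e+1$. The tangent at $d=K/e$ gives $Ke^{-ed/K}\ge2K/e-d$. Hence

$$d\ge K/e+c_2\sqrt{\log K}-1,$$

which proves the theorem with $c=c_2/2$ and $K_0$ large enough. ∎

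### B.5 Proof of Theorem 4.4

**Lower bound.** For $e^{-1/\gamma}<\alpha<1$, we have $K\alpha^{\gamma\log K-1}\to\infty$. Proposition 4.1 then gives $\liminf_KP\ge(\alpha+1/k)^{-1}$. Let $\alpha\downarrow e^{-1/\gamma}$, and recall that $P\ge1$.

**Upper bound.** Fix $0<\alpha_1<e^{-1/\gamma}$ and $\varepsilon\in(0,1)$. Consider $\mathcal G(m,K,d)$ with $d=\lfloor\gamma\log K\rfloor-1$. For large $K$ we have $e^2K\alpha_1^{d-2}\le1/2$. By (6), with high probability $N(T)\le|T|$ for all $|T|\le\alpha_1m$.

For large $K$, the independent options of an agent meet two given sets of size at least $\varepsilon m$ with probability at least $1-2e^{-\varepsilon d}\ge1/2$. The probability that at most $2m$ agents do so is then at most $e^{2m-0.3Km}=o(4^{-m})$. So with high probability, every two such sets are both met by more than $2m$ lists.

Fix a nonempty $S$, with $A,F,B$, the covers, and $U,U'$ defined as in Appendix B.3.

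- If $S$ is independent, then $\Phi(S)\le1$.
- If $F\ge(1-\varepsilon)m$, then $\Phi(S)\le1/(1-\varepsilon)$.
- Otherwise, dependence gives $F\ge|T|>\alpha_1m$, and $|U|\ge m-F>\varepsilon m$. At most $x+x'\le2m$ lists meet both $U$ and $U'$. Hence $|U'|<\varepsilon m$ and $B>(1-\varepsilon)m$, so

$$\frac1{\Phi(S)}=\frac Fm+\frac FA\cdot\frac Bm\ge\alpha_1+\frac{1-\varepsilon}k.$$

Apply Proposition 3.1, then let $\alpha_1\uparrow e^{-1/\gamma}$ and $\varepsilon\downarrow0$. ∎

### B.6 Proof of Proposition 4.5

Fix a nonempty $\Lambda$. Let $S=E_\Lambda$, $s=|S|$ and $z=s/n$, and let $X$ be the number of distinct resources dealt to $S$. The deal guarantees $r(E)=m$, $r(S)\ge X$ and $r(\bar S)\ge m(1-z)$. Also $\sum_{c\in\Lambda}r(E_c)\le s$. The term of $\Lambda$ in (1) is therefore at most $w/X$, where

$$w=\frac{ms}{s+m(1-z)}\le s.$$

Suppose that $s\le m^{1/3}$. Two given agents are dealt the same resource with probability at most $1/m$. So $X=s\ge w$, except with probability at most $s^2/m\le m^{-1/3}$.

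Suppose that $s>m^{1/3}$. A given resource is dealt to no agent of $S$ with probability $\binom{n-s}K/\binom nK\le(1-z)^K$. Thus

$$\mathbb EX\ge m\bigl(1-(1-z)^K\bigr)\ge mKz(1-z)^{K-1}=s(1-z)^{K-1}.$$

It follows that $s(m-\mathbb EX)\le sm(1-z)^K\le m(1-z)\,\mathbb EX$, which rearranges to $w\le\mathbb EX$. Moreover, $\mathbb EX\ge m(1-e^{-s/m})\ge m^{1/3}/2$.

Given that one resource misses $S$, a second one does so with probability $\binom{n-s-K}K/\binom{n-K}K\le\binom{n-s}K/\binom nK$. The indicators that sum to $X$ are therefore pairwise nonpositively correlated, and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives

$$\Pr[X<(1-\varepsilon)w]\le\frac1{\varepsilon^2\,\mathbb EX}\le\frac2{\varepsilon^2m^{1/3}}.$$

A union bound over the at most $2^C$ sets $\Lambda$ finishes the proof. ∎

### B.7 Proof of Corollary 4.6

The graph can be coupled to contain two independent random graphs, each with edge probability $2\log m/m$.

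Split the agents into $K$ blocks of size $m$. A balanced random bipartite graph with this edge probability has a perfect matching with high probability [10, Theorem 6.1]. The first graph therefore contains a deal with high probability.

Let $d=\lceil d_0(K,\infty)+D\rceil$. In the second graph, an agent has fewer than $d$ options with probability $O(m^{-2}\log^dm)$. So with high probability all agents have at least $d$. Given their sizes, the lists are independent uniform subsets, and they can be coupled to contain $d$ independent uniform draws each.

Appendix B.3 uses nothing about the distribution of the deal. Hence (P0)–(P3) hold with high probability, and the market is $\infty$-free. ∎
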